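# The Price of Small Training Sets in Retraining Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A model deployed on an i.i.d. stream rarely needs retraining if each update may use all past data. How many more updates are needed when training sets must be small? We study realizable binary classification with a black-box ERM oracle. We assume that a learning curve $t^{-\alpha}$ holds on every region of the input space, as it does for VC classes ($\alpha=1$) and for classes of polynomial bracketing entropy ($\alpha<1$). For horizon $T$, cumulative risk $R$, and training sets of size $m\ge R$, the worst-case number of updates is an explicit count of lattice points, up to factors in $R$ and $m$ that are polynomial in $\log T$ and the budget. For $m<R$, the count is correct within a factor of two.

Small training sets square the budget. The risk attained by a fixed number $S$ of full-prefix updates takes exactly $S(S+1)/2$ updates when each training set is about as large as that risk. For power laws, $\log\log T$ becomes $(\log\log T)^2$. The lower bound covers adaptive schedules, adaptive data selection, and arbitrary ensembles, provided that the rule either sees unselected inputs only through its models or does not know the hypothesis class. For rules of the first kind and $\alpha=1$, it holds even for the hard-margin SVM in the plane.

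## 1 Introduction

The cost of keeping a model current depends on how often it is retrained and on how much data each retraining processes. Sima, Wu, Grama, and Szpankowski showed that the number of retrainings can be very small. Suppose that training on $t$ i.i.d. examples gives error $O(t^{-\alpha})$, and write

$$W_k=1+\alpha+\dots+\alpha^{k-1},\qquad W_0=0.$$

For fixed $S$, their Theorem 3.3 attains cumulative risk $O(T^{1/W_{S+1}})$ over $T$ rounds with $S$ updates. When $\alpha<1$, about $\log\log T/\log(1/\alpha)$ updates give the risk $O(T^{1-\alpha})$ of retraining in every round.

These schedules train on the entire history, most of which the current model already classifies correctly. One would prefer to keep the mistakes and a comparable number of other examples. The training sets would then be about as large as the cumulative risk. Sima et al. leave joint limits on frequency and data for future work, and we take up that question: *can their budgets be kept when training sets are small, and if not, how many updates are needed?*

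We cap every training set at $m$ examples and otherwise give the learner considerable freedom. It may keep all earlier models, run them on all past data to select examples, choose update times adaptively, and combine the models' predictions in any way.

**Our Contributions.** The answer is governed by the count

$$Q(T,R,m)=\#\big\{(j,k)\in\mathbb Z^2:\ j\ge1,\ k\ge0,\ \ R^{W_j}\,m^{\alpha^jW_k}<T\big\}.\tag{1}$$

The pairs with $k=0$ correspond to the updates that Sima et al. use to reach risk $R$. The other pairs are the cost of the cap.

Theorem 3.1 shows that $Q$ updates are necessary in the worst case. Theorem 3.4 shows that $Q$ updates suffice when $m\ge R$, and at most $2Q$ otherwise, if the learning curve holds on every region of the input space. Both statements allow factors in $R$ and $m$ that are polynomial in $\log T$ and the budget. The table lists the consequences. Here $L=\log\log T/\log(1/\alpha)$, and logarithmic factors in the risk and the cap are suppressed.

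| Exponent | Target risk | Cap $m$ | Updates without cap | Updates with cap |
|---|---|---|---|---|
| $\alpha\le1$ | $T^{1/W_{S+1}}$, $S$ fixed | $T^{1/W_{S+1}}$ | $S$ | $S(S+1)/2$ |
| $\alpha<1$ | $T^{1-\alpha}$ | $T^{1-\alpha}$ | $\sim L$ | $\sim L^2/2$ |
| $\alpha<1$ | $T^{1-\alpha}$ | $T^\kappa$, $1-\alpha<\kappa\le1$ | $\sim L$ | $\sim L\min\{k:\kappa W_k\ge1\}$ |
| $\alpha=1$ | polylog | polylog | $\Theta\big(\frac{\log T}{\log\log T}\big)$ | $\Theta\big((\frac{\log T}{\log\log T})^2\big)$ |

In particular, any polynomial saving in data asymptotically at least doubles the $\log\log T$ budget.

The lower bound is first proved for rules that see unselected inputs only through their models. Proposition 3.2 shows that, for $\alpha=1$, it holds for the planar SVM. Proposition 3.3 extends it to rules that see all inputs but do not know the class.

**Related Work.** The closest result is Theorem 3.3(iii) of Sima et al. It gives the uncapped lower bound for fixed full-prefix schedules, and for adaptive ones under a conditional assumption on the learning curve. Similar $\log\log T$ grids occur in learning with switching costs and in batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

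Replacing one large training problem by several small ones is the idea behind boosting by filtering (Schapire, 1990; Freund, 1995) and Clarkson's (1995) algorithm for linear programming. Høgsgaard (2025) gives an optimal PAC learner that makes only small ERM calls, and Hanneke et al. (2025) study the best small training set for a single call. Our algorithm borrows the counting of wrong votes from Freund, the conditioning on earlier error regions from Simon (2015), and the unanimous decision from the cascades of Viola & Jones (2001).

Lower bounds for boosting count the weak learners or rounds needed to reach one target accuracy (Freund, 1995; Beygelzimer et al., 2015; Karbasi & Larsen, 2024). One target accuracy is cheap in our setting (Remark 3.5). What we prove is that its cost must be paid again in every epoch of the schedule. Attias et al. (2025, 2026) trade mistakes against ERM calls of unrestricted size on adversarial sequences. Like them, we use a random embedding to hide the class from a learner that sees its inputs.

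## 2 Problem Formulation

An *environment* consists of a distribution $\mu$ on $\mathcal X$, a class $\mathcal H\subset\{0,1\}^{\mathcal X}$, a target $h^*\in\mathcal H$, and an oracle $\mathcal O$. Given any sample labeled by $h^*$, the oracle returns a member of $\mathcal H$ consistent with it. The inputs $X_t$ are i.i.d. from $\mu$, and $Y_t=h^*(X_t)$. We identify a classifier with its positive set, and logarithms are natural.

---

**Protocol 1** Retraining with budget $S$ and cap $m$

In round $t=1,\dots,T$, with models $h_1,\dots,h_s$ obtained so far, the rule does the following.

1. It sees $h_1(X_t),\dots,h_s(X_t)$, predicts $\hat Y_t$, and then sees $Y_t$.
2. It may make any number of *updates*, up to a total of $S$ over all rounds. In an update it chooses $I\subset\{1,\dots,t\}$ with $|I|\le m$. It then sees the inputs $(X_u)_{u\in I}$, the new model $\mathcal O((X_u,Y_u)_{u\in I})$, and the values of this model on $X_1,\dots,X_t$.

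---

An update in round $t$ is said to be made *at time* $t$. Rules may be randomized. The *risk* is $\mathbb E\sum_{t\le T}\mathbf 1\{\hat Y_t\ne Y_t\}$.

These rules extend the risk-driven rules of Sima et al., which consult only the losses of the current model. Some limit on information is unavoidable, because a rule that sees the inputs and knows $\mathcal H$ can run ERM without the oracle.

**Regular Environments.** An i.i.d. learning curve does not describe training on selected data. We therefore use a stronger, local condition. For $0<\alpha\le1$ and $C\ge1$, call an environment *$(\alpha,C)$-regular* if the following holds for every measurable $A$, every $n\ge1$, and every $\delta\in(0,1)$. With probability at least $1-\delta$ over $n$ i.i.d. inputs, each $h\in\mathcal H$ that is correct on the inputs falling in $A$ satisfies

$$\mu(A\cap\{h\ne h^*\})\le Cn^{-\alpha}\log(en/\delta).\tag{2}$$

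Taking $A=\mathcal X$ gives the learning curve $\tilde O(n^{-\alpha})$. Two standard assumptions imply regularity (Appendix A). A *bracket of width $\varepsilon$* is a family $\{h:g\subset h\subset g'\}$ with $\mu(g'\setminus g)\le\varepsilon$.

**Lemma 2.1.** *(i) If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and satisfies the usual measurability conditions, the environment is $(1,8d)$-regular.*

*(ii) If, for every $\varepsilon\in(0,1]$, at most $\exp(c\,\varepsilon^{-(1-\alpha)/\alpha})$ brackets of width $\varepsilon$ cover $\mathcal H$, the environment is $(\alpha,c+1)$-regular.*

*Remark 2.2.* Combining models is necessary under a small cap. Let $\mu$ be uniform on $m+1$ points, let $h^*=\emptyset$, and let the oracle return a singleton outside its training set. Deploying only single oracle outputs then costs $T/(m+1)$, whatever the budget.

## 3 Main Results

Throughout, $T\ge2$, and $R\ge T^{1-\alpha}$ and $m\ge1$ are real. The count (1) compares two sequences, defined by

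$$t_0=T,\quad t_{j-1}=R\,t_j^\alpha,\qquad\qquad n_0=1,\quad n_k=m\,n_{k-1}^\alpha.\tag{3}$$

The first is non-increasing and lists the epochs backward from the horizon. A predictor with error $t_j^{-\alpha}$ can be used until time $t_{j-1}$ at cost $R$.

The second is non-decreasing and measures what selection can achieve. Taking $m$ examples from a region of mass $n_{k-1}^{-\alpha}$ covers that region as densely as $n_k$ unselected examples would.

Since $T=R^{W_j}t_j^{\alpha^j}$ and $n_k=m^{W_k}$, the pair $(j,k)$ is counted in (1) exactly when $n_k<t_j$. Hence

$$Q(T,R,m)=\sum_{j\ge1}q_j,\qquad q_j=\min\{k\ge0:n_k\ge t_j\},\tag{4}$$

with $\min\emptyset=\infty$.

### 3.1 Lower Bound for Adaptive Rules

Put $a=2$ if $\alpha=1$, and $a=2/(1-\alpha)$ otherwise.

**Theorem 3.1.** *Let $S\ge0$ be an integer, let $\Lambda=(4S+4)^{a+2}$, and suppose that*

$$S<Q(T,\Lambda R,\Lambda m).$$

*Then there is an $(\alpha,8)$-regular environment, depending on $\alpha,T,S,R,m$, in which every rule of Protocol 1 with budget $S$ and cap $m$ has risk at least $2R$. This holds even if the rule knows the environment. The class has VC dimension one if $\alpha=1$, and satisfies Lemma 2.1(ii) with $c=2$ if $\alpha<1$.*

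*Sketch of Proof.* For each epoch $j$ we plant a set of positive points that the stream barely shows before time $t_j$. Once the oracle sees enough of them, it accepts them all, along with several layers of negative decoys. Until then the decoys look like ordinary negatives, so earlier updates cannot remove them. Afterward they look like the planted positives. Each layer is so much rarer than the one before it that an update uncovers only one new layer. A rule that makes fewer than $q_j$ updates in $(t_j,t_{j-1}]$ therefore keeps an error of order $t_j^{-\alpha}$ until time $t_{j-1}$. Appendix B gives the full proof. $\square$

The oracle in this construction is designed to be unhelpful. For $\alpha=1$, a standard learning algorithm is just as hard to schedule.

**Proposition 3.2.** *For $\alpha=1$, the risk bound of Theorem 3.1 also holds in an environment where $\mathcal H$ consists of the open halfplanes in $\mathbb R^2$ and the two constants, and $\mathcal O$ is the hard-margin SVM with offset.*

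Seeing the inputs does not help either, if the class is accessible only through the oracle.

**Proposition 3.3.** *Assume the hypothesis of Theorem 3.1. Consider a rule on $\mathcal X=[0,1)$, with budget $S$ and cap $m$, that sees every input but is not told the class or the target. It receives its models as black boxes and may evaluate them at any points it chooses, up to some finite total $M$ of evaluations. Then it has risk at least $R$ in some $(\alpha,8)$-regular environment with uniform $\mu$.*

Both propositions are proved in Appendix C.

### 3.2 A Matching Schedule

Algorithm 1 builds one majority vote per epoch. It saves updates by giving the previous epoch's predictor several seats on the new committee. When $m\ge R$, the old predictor is overruled only where all the new models disagree with it.

---

**Algorithm 1** Capped retraining by committees

**Input:** $\alpha,T,R,m$ and an oversampling factor $G$. Let $J$ be the number of $j\ge1$ with $t_j>1$, and let $f_{J+1}\equiv0$.

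**For** $j=J,\dots,1$, predict with $f_{j+1}$ while carrying out these steps.

1. Set $q=q_j$ and $\nu_q=t_j$. Set $\nu_{k-1}=(\nu_k/m)^{1/\alpha}$ for $k=q,\dots,1$.
2. Let $c_j$ be the largest $c\in\{1,\dots,q-1\}$ with $\nu_c\le t_{j+1}$, or $0$ if there is none. Start a committee with $c_j$ copies of $f_{j+1}$.
3. Repeat until the committee has $2q-1$ members:
   - Collect the next $\lceil Gt_j\rceil$ examples.
   - For each $k=1,\dots,q$, select those among the first $\lceil G\nu_k\rceil$ of them on which exactly $k-1$ members are wrong.
   - Train on the selected examples and add the new model to the committee.
4. Let $f_j$ be the majority vote of the committee.

Use $f_1$ in all remaining rounds. Stop whenever round $T$ ends.

---

**Theorem 3.4.** *Suppose that $Q=Q(T,R,m)$ is finite. Put $S=Q$ if $m\ge R$, and $S=Q+q_1\le2Q$ otherwise. Let*

$$G=\big(2C\log(eT(S+1))\big)^{1/\alpha},\qquad\Gamma=12(S+1)^2G.$$

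*In every $(\alpha,C)$-regular environment, Algorithm 1, with training sets truncated to at most $\Gamma m$ examples, makes at most $S$ updates and has risk at most $\Gamma R$.*

*Sketch of Proof.* The region where at least $k$ members are wrong keeps mass about $\nu_k^{-\alpha}$. Maintaining this requires scanning about $\nu_k$ examples and retaining those with $k-1$ wrong votes. There are about $\nu_k\nu_{k-1}^{-\alpha}=m$ of them. The majority errs only where $q$ members are wrong, so its error is about $t_j^{-\alpha}$. Appendix D gives the full proof. $\square$

*Remark 3.5.* If only final accuracy matters, one can run the stage $j=1$ alone, starting from an empty committee. This takes $2q_1-1$ updates, which is $2J-1$ when $m=R$. Staying accurate throughout the stream takes $J(J+1)/2$.

### 3.3 The Frequency–Data Trade-off

The following consequences are proved in Appendix E. The first shows that, when the cap is comparable to the risk, the risk exponent improves only at triangular budgets.

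**Corollary 3.6.** *Fix $\alpha\in(0,1]$, $C\ge8$, and $S\ge1$. In $(\alpha,C)$-regular environments, $S(S+1)/2$ updates on $\tilde O(T^{1/W_{S+1}})$ examples each attain risk $\tilde O(T^{1/W_{S+1}})$. With one update fewer, either the cap or the worst-case risk must be $\Omega(T^{1/W_S})$.*

For example, take $\alpha=1/2$ and ignore logarithms. Three full-prefix updates attain risk $T^{8/15}$, and the last of them trains on $T^{14/15}$ examples. Six updates attain the same risk with $T^{8/15}$ examples each. With five updates, either the risk or the cap is at least of order $T^{4/7}$.

For growing budgets, fix $\alpha$ and $C\ge8$. Let $S^*(T,R,m)$ be the least budget with which some rule of Protocol 1 with cap $m$ has risk at most $R$ in every $(\alpha,C)$-regular environment.

**Corollary 3.7 (Power-law regime).** *Fix $\alpha<1$ and $c>1/\alpha$. Let $R=T^{1-\alpha}\log^cT$ and $L=\log\log T/\log(1/\alpha)$. As $T\to\infty$:*

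*(i) $S^*(T,R,R)=(\tfrac12+o(1))L^2$.*

*(ii) For fixed $\kappa\in(1-\alpha,1]$, $S^*(T,R,T^\kappa)=(k_\kappa+o(1))L$, where $k_\kappa=\min\{k:\kappa W_k\ge1\}$.*

*(iii) For fixed $\kappa\in[0,1-\alpha)$, $S^*(T,R,T^\kappa)\ge T^{\Omega(1)}$.*

**Corollary 3.8 (Logarithmic regime).** *Let $\alpha=1$ and $\log^7T\le R,m\le T^{o(1)}$. Then*

$$S^*(T,R,m)=\Theta\Big(\frac{\log^2T}{\log R\,\log m}\Big).$$

*The constant is $\tfrac12+o(1)$ if $R$ and $m$ both grow faster than every power of $\log T$.*

## 4 Conclusion and Discussion

The small budgets of Sima et al. depend on large training sets. Under a cap $m\ge R$, their update at time $t_j$ must be replaced by $q_j$ smaller ones, and in the worst case no adaptive rule can reduce the total. The same conclusions hold for a limit on the total number of examples processed, since that limit and the cap differ by a factor of at most $S$.

Several questions remain. For $m<R$, our bounds differ by the additive term $q_1$. The factors $\Lambda$ and $\Gamma$ leave open the exact budget for a constant competitive ratio. Our hard environments depend on the horizon, and particular classes or oracles may need fewer updates than the worst case. Finally, the algorithm uses realizability: with label noise, the examples that a good model misclassifies are no longer rare.

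## References

I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

I. Attias, S. Hanneke, and A. Ramaswami. Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

A. Beygelzimer, S. Kale, and H. Luo. Optimal and adaptive algorithms for online boosting. *ICML*, 2015.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

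S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

M. M. Høgsgaard. Efficient optimal PAC learning. arXiv:2502.03620, 2025.

A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

R. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.

J. Sima, C. Wu, A. Grama, and W. Szpankowski. Optimizing retraining schedules via learning curves. Manuscript.

H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

P. Viola and M. Jones. Rapid object detection using a boosted cascade of simple features. *CVPR*, 2001.

## A Proof of Lemma 2.1

(i) We use the $\varepsilon$-net bound of Blumer et al. (1989). For a well-behaved family of sets of VC dimension at most $d$ and $n\ge8/\varepsilon$, the probability that some member of measure greater than $\varepsilon$ contains none of $n$ i.i.d. points is at most $2(2n+1)^d2^{-\varepsilon n/2}$.

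The sets $A\cap\{h\ne h^*\}$ have VC dimension at most $d$. With $\varepsilon=8d\log(en/\delta)/n$, the bound is at most $(6n)^d(\delta/(en))^{2d}\le\delta$.

(ii) Take a cover of width $n^{-\alpha}$, which has at most $\exp(cn^{1-\alpha})$ brackets. Associate the set $E=A\cap\{g=g'\ne h^*\}$ with the bracket $[g,g']$. By a union bound, with probability at least $1-\delta$, every such set that the sample misses has mass at most $(cn^{1-\alpha}+\log(1/\delta))/n$.

If $h$ lies in the bracket and is correct on the inputs in $A$, the sample misses $E$. Therefore

$$\mu(A\cap\{h\ne h^*\})\le\mu(E)+n^{-\alpha}\le(c+1)n^{-\alpha}\log(e/\delta).\qquad\square$$

## B Proof of Theorem 3.1

Put

$$B=S+1,\qquad\theta=\frac1{2B},\qquad b=(4B)^{-a}.$$

Then $b\le1/(16B^2)$ and $\Lambda=16B^2/b$. In this appendix, $t_j$ and $n_k$ are defined by (3) with $\Lambda R$ and $\Lambda m$ in place of $R$ and $m$.

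Take the first $B$ pairs counted by $Q(T,\Lambda R,\Lambda m)$ in lexicographic order. They determine *levels* $j=1,\dots,J$ and integers $r_j\ge1$ such that

$$\sum_{j=1}^Jr_j=S+1,\qquad n_k<t_j\quad\text{for }0\le k<r_j.\tag{5}$$

**The distribution.** A *block of scale* $\nu\ge1$ consists of $\lceil\nu^{1-\alpha}\rceil$ equally likely points of total mass $b\nu^{-\alpha}$. Level $j$ has a positive block $P_j$ of scale $t_j$, and negative blocks $N_{j,k}$ of scale $n_k$ for $1\le k<r_j$. These $B$ blocks are disjoint. One further negative point $o$ carries the remaining mass, which is at least $1-Bb\ge1/2$. The target is $h^*=\bigcup_jP_j$.

**The oracle.** Let $D$ be the set of inputs in a training sample. Say that $D$ *activates* level $j$ if $|D\cap P_j|>\theta|P_j|$. If no level is activated, let $\mathcal O(D)=D\cap h^*$.

Otherwise, let $j$ be the smallest activated level. Let $k_D$ be the largest $k$ with $N_{j,k}\subset D$, or $0$ if there is none, and put

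$$\mathcal O(D)=(D\cap h^*)\ \cup\ \bigcup_{j'\ge j}P_{j'}\ \cup\ \bigcup_{k>k_D}(N_{j,k}\setminus D).\tag{6}$$

The output is always consistent with the sample. Let $\mathcal H$ be the set of all outputs. It contains $h^*=\mathcal O(\mathcal X)$.

**Regularity.** If $\alpha=1$, every block is a single point. Form a tree with spine $P_J,\dots,P_1$, rooted at $P_J$, and attach the path $N_{j,r_j-1},\dots,N_{j,1}$ at $P_j$. Every nonempty hypothesis is a path starting at the root. Such a path cannot contain a vertex without its ancestors, and it cannot contain two incomparable vertices. So no pair is shattered, and the VC dimension is one.

If $\alpha<1$, then $Bb^{1-\alpha}\le1/16$. Given $\varepsilon\in(0,1]$, put $n=\varepsilon^{-1/\alpha}$. The blocks of scale greater than $bn$ have total mass at most

$$Bb(bn)^{-\alpha}\le\varepsilon/16.\tag{7}$$

The other blocks contain at most $2B(bn)^{1-\alpha}\le2n^{1-\alpha}$ points in total, and no hypothesis contains $o$. Fixing the labels of those points gives a cover by at most $\exp(2\varepsilon^{-(1-\alpha)/\alpha})$ brackets. In both cases, Lemma 2.1 gives $(\alpha,8)$-regularity.

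**Step 1: what the rule knows.** By conditioning on its random bits, we may assume that the rule is deterministic. Its *transcript* is everything it has seen. The *pattern* of a point is the vector of values that the models obtained so far assign to it. A *cell* is the set of all points with a given label and pattern.

**Lemma B.1.** *Condition on the transcript at any moment of step 2 in round $t$. If an index $u\le t$ has not been in a training set, then $X_u$ is distributed as $\mu$ conditioned on its observed cell.*

*Proof.* Fix a possible transcript. Let $C_u$ be the singleton containing the recorded input if $u$ has been in a training set, and the recorded cell otherwise. The transcript implies that $X_u\in C_u$ for all $u\le t$.

Conversely, any input sequence in $\prod_uC_u$ reproduces the transcript, by induction on its entries. Indeed, the rule's choices depend only on earlier entries, each model depends only on recorded inputs, and the sets $C_u$ fix every observation. So we are conditioning a product measure on a product event. $\square$

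**Step 2: the decoys stay hidden.** A point of $\mathcal X$ is *used* once it has occurred in a training set. The *$j$-count* is the number of updates made so far at times greater than $t_j$. Call an update at time $t$ *lucky* if one of the following holds.

- **(L1)** It activates a level $j$ with $t\le t_j$.
- **(L2)** For some block $N_{j,k}$, we have $t\le t_{j-1}$, the $j$-count before the update is less than $k$, and the training set contains more than $\theta|N_{j,k}|$ previously unused points of $N_{j,k}$.

The transcript determines which of the completed updates were lucky.

**Lemma B.2.** *Consider a moment at a time $t\le t_{j-1}$ when no update has been lucky and the $j$-count is $i<r_j$. There is a pattern $\pi$ such that:*

*(a) all unused points of the blocks $N_{j,k}$ with $k\ge\max\{i,1\}$ have pattern $\pi$;*

*(b) the negative points with pattern $\pi$ have mass at least $bn_i^{-\alpha}/2$;*

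*(c) the positive points with pattern $\pi$ have mass at least $bt_j^{-\alpha}/2$.*

*Proof.* For $j'<j$ we have $t\le t_{j'}$, so by (L1) no update has activated $j'$. Let $\pi_s=1$ if update $s$ activated level $j$, and $\pi_s=0$ otherwise.

Consider a block $N_{j,k}$ with $k\ge\max\{i,1\}$. Before each update so far, the $j$-count was less than $k$. By (L2), at most a fraction $S\theta<1/2$ of the block is used. In particular, no training set has contained the whole block.

If $\pi_s=1$, then $j$ was the smallest activated level and $k_D<\max\{i,1\}$. By (6), model $s$ contains $P_j$ and every point in (a). If $\pi_s=0$, then model $s$ contains no negative point of level $j$, and at most $\theta|P_j|$ points of $P_j$.

This proves (a). It also shows that at least half of $P_j$ has pattern $\pi$, which gives (c). If $i\ge1$, the unused part of $N_{j,i}$ gives (b). If $i=0$, all updates were made by time $t_j$, so $\pi$ is the zero pattern by (L1). That is the pattern of $o$, which again gives (b). $\square$

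**Step 3: lucky updates are unlikely.** The expected number of inputs that fall in $P_j$ by time $t_j$ is at most $bt_j^{1-\alpha}\le b|P_j|$. By Markov's inequality and a union bound over levels, (L1) ever occurs with probability at most $Bb/\theta\le1/8$.

For (L2), condition on the transcript just before an update, and suppose that no earlier update was lucky. The chosen index set is then fixed. Consider a block $N_{j,k}$ such that the time is at most $t_{j-1}$ and the $j$-count is $i<k$. Let $U$ be its set of unused points.

By Lemma B.2, $U$ lies in one cell, whose mass is at least $bn_i^{-\alpha}/2\ge bn_{k-1}^{-\alpha}/2$. An index that has been trained on before cannot have its input in $U$. By Lemma B.1, any other chosen index has its input in $U$ with probability at most

$$\frac{bn_k^{-\alpha}}{bn_{k-1}^{-\alpha}/2}=\frac{2n_k^{1-\alpha}}{\Lambda m}\le\frac{2|N_{j,k}|}{\Lambda m}.$$

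At most $m$ indices are chosen. By Markov's inequality, (L2) occurs for this update and block with probability at most $2/(\theta\Lambda)=4B/\Lambda$.

There are at most $B$ updates and $B$ blocks. So the probability that there is a first lucky update and that it satisfies (L2) is at most $4B^3/\Lambda\le1/64$. Hence, with probability at least $1/2$, no update is lucky.

**Step 4: the risk.** Let $e_t$ be the conditional probability of a mistake in round $t$, given the transcript at the end of round $t-1$. The risk equals $\mathbb E\sum_te_t$.

Consider a run with no lucky update. The windows $(t_j,t_{j-1}]$ are disjoint, so by (5) some window $j$ contains fewer than $r_j$ updates. Lemma B.2 then applies to level $j$ just before every round $t\le t_{j-1}$.

Given the transcript, the prediction depends only on the pattern of the fresh input $X_t$. On pattern $\pi$, it is wrong either on all the points in (b) or on all the points in (c). Since $n_i<t_j$, we get $e_t\ge bt_j^{-\alpha}/2$. On this run,

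$$\sum_te_t\ge\lfloor t_{j-1}\rfloor\,\frac{bt_j^{-\alpha}}2\ge\frac{b\Lambda R}4.$$

Such runs have probability at least $1/2$, so the risk is at least $b\Lambda R/8=2B^2R\ge2R$. $\square$

## C Proofs of Propositions 3.2 and 3.3

**Proof of Proposition 3.2.** Keep the masses and labels of Appendix B with $\alpha=1$, and place the points at

$$o=(0,0),\qquad P_j=(x_j,0),\qquad N_{j,k}=(x_j,-y_{j,k}),$$

with all $x_j,y_{j,k}>0$. For small $\zeta>0$, the halfplane $\{y+\zeta x>0\}$ realizes the labels. On a sample with only one label the SVM returns that constant, and on the empty sample it returns zero.

After $o$, place the levels in the order $J,\dots,1$. Within level $j$, place $P_j,N_{j,1},N_{j,2},\dots$ in this order. Each point introduces one new number. We choose these numbers to be algebraically independent over $\mathbb Q$, and each so small that:

- **(S1)** every SVM trained on points placed before $P_j$ gives $P_j$ and $o$ the same label;
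- **(S2)** every SVM trained on points placed before $N_{j,k}$ gives $N_{j,k}$ and $P_j$ the same label.

Each condition involves finitely many classifiers. So the choice is possible if no SVM boundary passes through an already placed point $z\in\{o,P_1,\dots,P_J\}$. We now check this.

The boundary is the perpendicular bisector of a shortest segment between the two convex hulls. In the plane, it is therefore either the bisector of two training points with opposite labels, or the line midway between one training point and the line through two training points of the other label. There are three cases.

1. *The bisector of a positive point $p$ and a negative point $v$.* If $v=N_{j,k}$, the equation $|z-p|^2=|z-v|^2$ is a nontrivial polynomial relation in $y_{j,k}$. If $v=o$, it says $2z=p$. Independence excludes both.
2. *Two positive points and a negative point $v$.* Here $v$ lies below the horizontal axis. The boundary is parallel to the axis and below it, so it misses $z$.
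3. *A positive point $p=(x_p,0)$ and negative points $(x,-y)$ and $(x',-y')$, where $y\ne0$.* The boundary contains $z=(x_z,0)$ exactly when $2z-p$ is collinear with the two negative points, that is, when
$$y'(2x_z-x_p-x)=y(2x_z-x_p-x').$$
The number $y$ is algebraically independent of the others in this equation, so $2x_z=x_p+x'$. Linear independence of the $x_j$ then forces $z=p$. But the boundary contains no training point.

Steps 1, 3, and 4 of Appendix B use only that the oracle is deterministic and that Lemma B.2 holds. It remains to prove that lemma for the SVM.

Blocks are single points. Under the hypotheses of the lemma, the $j'$-count is zero for every $j'<j$, so (L1) and (L2) show that no point of such a level is used. By (L2), no $N_{j,k}$ with $k\ge\max\{i,1\}$ is used either. Thus every used point was placed before these $N_{j,k}$, and by (S2) they share the pattern $\pi$ of $P_j$. This gives (a) and (c), and it gives (b) when $i\ge1$. If $i=0$, then $P_j$ is also unused. By (S1), $o$ has pattern $\pi$, which gives (b). $\square$

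**Proof of Proposition 3.3.** Let $\mu_0$ be the distribution in Appendix B. Split $[0,1)$ into $N$ equal intervals, and assign to each an independent draw from $\mu_0$. This defines a random map $\phi$. Pull back the class and the target through $\phi$, and let the new oracle be $D\mapsto\mathcal O(\phi(D))\circ\phi$.

A rule of Protocol 1 can simulate the given rule as follows. It draws uniform inputs $Z_t\in[0,1)$ itself, and treats the hidden $X_t$ as the value of $\phi$ on the interval of $Z_t$. It answers evaluations on that interval with the observed values $h_s(X_t)$. When an evaluation visits a new interval, it draws the value of $\phi$ there from $\mu_0$ and remembers it. Updates use the same index sets.

The simulation has the correct law until some $Z_t$ lands in an interval visited earlier. This has probability at most $T(T+M)/N$. By Theorem 3.1, the risk of the given rule, averaged over $\phi$, is at least $2R-T^2(T+M)/N$.

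Pulling back does not increase the VC dimension. Moreover, with probability tending to one as $N\to\infty$, each preimage $\phi^{-1}(x)$ has length at most $2\mu_0(x)$. By (7), the bracketing bound then remains valid. So the new environment is $(\alpha,8)$-regular with probability tending to one. The risk is always at most $T$, so for large $N$ some regular choice of $\phi$ has risk at least $R$. $\square$

## D Proof of Theorem 3.4

If $Q=0$, then $R\ge T$ and the claim is immediate. Assume $Q\ge1$. In stage $j$ we have $n_{q-1}<\nu_q\le n_q$. Applying the increasing map $x\mapsto(x/m)^{1/\alpha}$ repeatedly gives

$$n_{k-1}<\nu_k\le n_k\qquad(1\le k\le q).\tag{8}$$

In particular, $1<\nu_1<\dots<\nu_q$ and $\nu_1\le m$.

**Number of updates.** Stage $j$ makes at most $2q_j-1-c_j$ updates. If $m\ge R$, then $\nu_{q-1}=(t_j/m)^{1/\alpha}\le t_{j+1}$. So $c_j=q_j-1$, and the total is at most $Q$.

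In general, (8) gives $\nu_c\le n_c<t_{j+1}$ for $1\le c<q_{j+1}$. Hence $c_j\ge q_{j+1}-1$, and the total is at most $\sum_{j\le J}(2q_j-q_{j+1})=Q+q_1$.

**The invariant.** Let $w(x)$ be the number of current committee members that are wrong at $x$. Let $s$ be the number of updates made so far, over all stages. We show that, with probability at least $1-1/T$, the following holds throughout:

$$\mu(w\ge k)\le s\,\nu_k^{-\alpha}\qquad(1\le k\le q).\tag{9}$$

At the end of stage $j$, the case $k=q$ says that $f_j$ has error at most $st_j^{-\alpha}$.

At the start of stage $j$, the set $\{w\ge k\}$ is empty for $k>c_j$. For $1\le k\le c_j$, it is the error set of $f_{j+1}$, whose mass is at most $st_{j+1}^{-\alpha}\le s\nu_k^{-\alpha}$. This second case does not arise in the first stage, since $t_{J+1}\le1<\nu_1$.

Now condition on the past before a batch that is completed within the horizon, and assume (9). Put $\delta=1/(T(S+1)^2)$ and $A_k=\{w=k-1\}$. The sets $A_k$ are fixed, and the batch is i.i.d.

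The number of selected examples is a sum of independent indicators. The set $A_1$ contributes at most $2G\nu_1\le2Gm$ to its mean. For $k\ge2$, the set $A_k$ contributes at most $2G\nu_k\cdot S\nu_{k-1}^{-\alpha}=2GSm$. Since $q\le S$, the mean is at most $2GS^2m\le\Gamma m/6$. The Chernoff bound $\Pr(Z\ge r)\le2^{-r}$, valid for $r\ge6\,\mathbb EZ$, shows that truncation has probability at most $2^{-\Gamma m}\le\delta$.

Without truncation, the new model $h$ is correct on all points of $A_k$ among the first $\lceil G\nu_k\rceil\le T$ examples of the batch. By (2), except with probability $\delta$ for each $k$,

$$\mu(A_k\cap\{h\ne h^*\})\le C(G\nu_k)^{-\alpha}\log(eT/\delta)\le\nu_k^{-\alpha}.$$

Adding $h$ to the committee enlarges $\{w\ge k\}$ by exactly this set. So (9) holds with $s+1$ in place of $s$. The total failure probability is at most $S(S+1)\delta\le1/T$.

**Risk.** Outside the failure event, the predictor used during stage $j$ has error at most $St_{j+1}^{-\alpha}$. For $j=J$, this holds because $t_{J+1}\le1$. The errors over the rounds of one batch therefore sum to at most $2Gt_j\cdot St_{j+1}^{-\alpha}=2GSR$. The rounds after the last stage contribute at most $TSt_1^{-\alpha}=SR$. The failure event adds at most one to the expectation. So the risk is at most $2GS^2R+SR+1\le\Gamma R$. $\square$

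## E Proofs of the Corollaries

**Corollary 3.6.** Since $W_j+\alpha^jW_k=W_{j+k}$, the quantity $Q(T,x,x)$ counts the pairs with $x^{W_{j+k}}<T$.

For $x=T^{1/W_{S+1}}$, these are the $S(S+1)/2$ pairs with $j+k\le S$. Theorem 3.4 gives the upper bound.

For $x=T^{1/W_S}/2$, all these pairs are still counted. Apply Theorem 3.1 with budget $S(S+1)/2-1$ and $R=m=x/\Lambda$. Here $\Lambda$ is a constant, and $R\ge T^{1-\alpha}$ for large $T$ because $1/W_S>1-\alpha$. $\square$

**Corollary 3.7.** Write $\ell=\log T$. For budgets $O(L^2)$ and large $T$, we have $\Lambda\le\ell$ and $e\Gamma\le\ell^c$. If the risk parameter in (3) is $T^{1-\alpha}e^u$, then

$$\log t_j=\ell-uW_j\alpha^{-j}.\tag{10}$$

Suppose that $1\le u=O(\log\ell)$. Since $1\le W_j\le1/(1-\alpha)$, formula (10) gives two facts:

- $t_j>1$ implies $j<L$.
- For each fixed $\eta\in(0,1)$, we have $t_j>T^{1-\eta}$ for all $j\le L-O(\log\log\ell)$.

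Note that $\log\log\ell=o(L)$. So the number $J$ of indices $j\ge1$ with $t_j>1$ is $(1+o(1))L$.

(i) When the risk and cap parameters are equal, $Q=J(J+1)/2=(\frac12+o(1))L^2$. For the upper bound, apply Theorem 3.4 with both parameters equal to $eT^{1-\alpha}$. For the lower bound, apply Theorem 3.1, in which both equal $\Lambda R$.

(ii) For the upper bound, apply Theorem 3.4 with risk parameter $eT^{1-\alpha}$ and cap parameter $T^\kappa/\ell^c$. For large $T$, we have $n_{k_\kappa+1}\ge T$ and $\log n_{k_\kappa}\ge\ell-O(\log\ell)$. Thus $q_j\le k_\kappa+1$ for all $j$. By (10), $q_j\le k_\kappa$ for all but $O(\log\log\ell)$ indices. Hence $Q\le(k_\kappa+o(1))L$.

For the lower bound, use the parameters $\Lambda R$ and $\Lambda T^\kappa$. Since $\kappa W_{k_\kappa-1}<1$, we have $n_{k_\kappa-1}\le T^{1-\eta}$ for some fixed $\eta>0$. So $q_j\ge k_\kappa$ for $(1-o(1))L$ indices $j$, and Theorem 3.1 applies.

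(iii) Suppose that $\Lambda\le T^\eta$. With the parameters $\Lambda R$ and $\Lambda T^\kappa$,

$$\sup_kn_k\le T^{(\kappa+\eta)/(1-\alpha)},\qquad t_1\ge T^{1-\eta/\alpha-o(1)}.$$

For a small enough fixed $\eta>0$ and large $T$, this gives $q_1=\infty$. Theorem 3.1 then excludes every budget $S$ with $(4S+4)^{a+2}\le T^\eta$. $\square$

**Corollary 3.8.** For $\alpha=1$, the quantity $Q(T,x,y)$ counts the pairs $j\ge1$, $k\ge0$ with $j\log x+k\log y<\ell$. If $1<x,y\le T^{o(1)}$, both legs of this triangle tend to infinity. Hence

$$Q(T,x,y)=\Big(\frac12+o(1)\Big)\frac{\ell^2}{\log x\,\log y},\qquad q_1=o(Q).$$

For $x,y\ge\ell$ and large $T$, the relevant budgets are at most $\ell^2$. For such budgets, $\Gamma=O(\ell^5)$ and $\Lambda=O(\ell^8)$.

Apply Theorem 3.4 with $(x,y)=(R/\ell^6,m/\ell^6)$, and Theorem 3.1 with $(x,y)=(\Lambda R,\Lambda m)$. Since $R,m\ge\ell^7$, these substitutions change $\log R$ and $\log m$ by bounded factors. The factors are $1+o(1)$ when $R$ and $m$ grow faster than every power of $\ell$. $\square$
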